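\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ug}{\underline{g}}

\begin{document}

\title{A short proof of fixed-time safe tracking for pure-feedback systems
under bounded uncertainty and bounded virtual-control increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the fixed-time safe tracking theorem of Guo, Hu, Hao,
\v{C}elikovsk\'y and Hu, under hypotheses no stronger than those their proof
uses. The controller is unchanged, the order and the positive gains are
arbitrary, and each state may be constrained or free. Two bounds are assumed
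along the solution: one on the uncertain terms, and one on the increments of
the virtual controls over unit time intervals. The second is not listed in the
original theorem, but it is weaker than a derivative bound used tacitly in the
original proof. It is also necessary for the conclusion, and an example shows
that it cannot be omitted. Two applications of one scalar comparison lemma then
show that the constraints hold at all times and that the errors enter a bounded
residual set in a fixed time.
\end{abstract}

\section{Introduction}\label{sec:intro}

A control system converges in \textbf{fixed time} when one bound on its
settling time serves all initial states. Andrieu, Praly and Astolfi \cite{APA}
obtained this property from homogeneity, and Polyakov \cite{Pol} obtained it
from a Lyapunov inequality with one sublinear and one superlinear power. For
uncertain plants the usual goal is \textbf{practical} fixed-time stability, in
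which the target is a residual set. A recent review is \cite{Bin}.

For \textbf{pure-feedback systems}, the standard design method is backstepping
\cite{KKK}. Dynamic surface control \cite{SHYG} passes each virtual control
through a filter, so that the controller need not differentiate it. State
constraints can be included by mapping each admissible interval onto the real
line \cite{ZXY,ZS}. Guo, Hu, Hao, \v{C}elikovsk\'y and Hu \cite{G} combined
such a map with nonlinear filters and adaptive neural terms. Their Theorem~3.3
asserts practical fixed-time stability, a fixed-time bound on the tracking
error, and safety. (All references to \cite{G} are to its arXiv version.) The
related paper \cite{G2} studies a different controller.

The only proof of this theorem known to us is the original one. It puts the
tracking, parameter and filter errors into one Lyapunov function,
differentiates the virtual controls, and uses three auxiliary power
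inequalities to reach a two-power Lyapunov criterion. It also treats the
derivatives of the virtual controls as bounded, although the theorem does not
assume this. Some such hypothesis is needed: without it, the printed statement
for order at least two is either vacuous or false, depending on where the
neural approximation is assumed to hold (Remark~\ref{rem:printed}).

The present paper makes three contributions.

1) The filters are estimated separately, by comparing each filter state with a
frozen value of its input. No virtual control is differentiated, and the tacit
derivative bound is weakened to a bound on increments.

2) Under this bound and the original bound on the uncertain terms, all three
conclusions are proved for the original controller. The adaptive terms cancel
in a sum of squares that contains no ideal network weights. The parameter
errors, their power estimates and the two-power criterion are therefore not
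needed, nor is the restriction $\lambda_i<2$ on the filter constants.

3) The increment bound is shown to be necessary for the stability conclusion,
and examples show that neither of the two bounds can be dropped.

The tools are classical. The comparison lemma is a form of Ghidaglia's lemma
\cite[Ch.~III, Lemma~5.1]{Tem}. The idea that nonlinear damping gives
boundedness without help from adaptation is taken from \cite{KKK}. The
cancellation of the backstepping cross terms, the completion of squares in the
last step, and inequality \eqref{eq:e} below already appear in \cite{G}.

Section~\ref{sec:prelim} contains the lemma and the problem.
Section~\ref{sec:main} recalls the controller and states the theorem. Examples
and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}, and the
proof is given in the Appendix.

\section{Preliminaries and problem formulation}\label{sec:prelim}

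\subsection{Preliminaries}

The exponents $0<r_1<1<r_2$ are ratios of odd positive integers, so that
$s^{r_j}=|s|^{r_j}\operatorname{sgn}s$.

\begin{definition}\label{def:pft}
A family of solutions with error vector $E(t)$ is \emph{practically fixed-time
stable} if all its members exist on $[0,\infty)$ and there are constants $T$
and $R$, common to the family, such that $\|E(t)\|_\infty\le R$ for $t\ge T$.
\end{definition}

This residual-set property is the one derived in \cite[Appendix~B]{G}. Read
literally, Definition~2.3 of \cite{G} would require it for every $R>0$.
Example~\ref{ex:residual} shows that the controller does not achieve that.

\begin{lemma}\label{lem}
Let $c,\tau>0$, $\gamma>1$ and $B\in\mathbb R$. Let $w\in C^1[t-\tau,t]$
satisfy $\dot w\le-c(w-B)^\gamma$ wherever $w>B$. Then
\[
 w(t)\le B+\big(c(\gamma-1)\tau\big)^{-1/(\gamma-1)}.
\]
\end{lemma}

\begin{proof}
Suppose that $w(t)>B$. Since $w$ decreases wherever it exceeds $B$, we have
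$w>B$ on the whole interval. Integrating
$\frac{d}{ds}(w-B)^{1-\gamma}\ge c(\gamma-1)$ gives
$(w(t)-B)^{1-\gamma}\ge c(\gamma-1)\tau$.
\end{proof}

\subsection{Problem formulation}

The plant and its constraints are
\begin{gather}
 \dot x_i=f_i(x_1,\dots,x_{i+1})\quad(i<n),\qquad
 \dot x_n=f_n(x,u),\qquad y=x_1,\label{eq:plant}\\
 -h_{i1}(t)<x_i(t)<h_{i2}(t),\qquad i=1,\dots,n.\label{eq:con}
\end{gather}
For each $i$, either $h_{i1},h_{i2}$ are positive $C^1$ functions on
$[0,\infty)$, or both equal $+\infty$ and the state $x_i$ is called free. The
tracking error for a reference $y_d$ is $e=y-y_d$.

\begin{assumption}\label{as:basic}
The functions $f_i$ and $y_d$ are $C^1$, and
$\partial f_n/\partial u\ge\ug$ for a constant $\ug>0$. The initial state
satisfies \eqref{eq:con}, and $-h_{11}(t)<y_d(t)<h_{12}(t)$ for all $t\ge0$.
\end{assumption}

These conditions are contained in Assumptions~2.10--2.13 of \cite{G}, all of
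which are used there. Decreasing $\ug$ if necessary, we take $\ug\le1$.

\section{Main results}\label{sec:main}

Subsection~\ref{sub:tr} recalls the transformation of \cite{G}.
Subsection~\ref{sub:ctrl} writes its controller in compact notation and states
the result.

\subsection{Unified nonlinear transformation function}\label{sub:tr}

For a free state put $\xi_i=x_i$. For a constrained state put
$H_i=(h_{i1}+h_{i2})/2$ and
\begin{equation}\label{eq:xi}
 \xi_i=\frac{H_i}{2}\ln\frac{h_{i1}+x_i}{h_{i2}-x_i},
 \qquad\text{that is,}\qquad
 x_i=\frac{h_{i2}-h_{i1}}2+H_i\tanh\frac{\xi_i}{H_i}.
\end{equation}
Write $\varphi_i=\partial\xi_i/\partial x_i$ and
$\psi_i=\partial\xi_i/\partial t$, and let $\xi_d$ be the value of $\xi_1$ at
$x_1=y_d$. Since $0<\tanh'\le1$, we have $\varphi_i\ge1$ and
\begin{equation}\label{eq:e}
 |e|\le|\xi_1-\xi_d|.
\end{equation}
The uncertain terms are $F_i=f_i-\xi_{i+1}$ for $i<n$, and $F_n=f_n(x,0)$. The
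chain rule and the mean value theorem give, with some $g=g(x,u)\ge\ug$,
\begin{equation}\label{eq:xidot}
 \dot\xi_i=\varphi_i(F_i+\xi_{i+1})+\psi_i\quad(i<n),\qquad
 \dot\xi_n=\varphi_n(F_n+gu)+\psi_n.
\end{equation}

\subsection{Control design and convergence analysis}\label{sub:ctrl}

Fix positive constants $k_{ij},\sigma_{ij},\rho_i,\lambda_i$, and put
\[
 K_i(s)=k_{i1}s^{r_1}+k_{i2}s^{r_2},\qquad
 Q_i(s)=\sigma_{i1}s^{r_1}+\sigma_{i2}s^{r_2},\qquad
 \Phi(s)=s^{r_1}+s^{r_2}+s.
\]
Let $S_i$ be a vector of $N$ Gaussian basis functions, evaluated at
$(x_1,\dots,x_{i+1},\xi_{i+1})$ for $i<n$ and at $x$ for $i=n$. Put
$\mu_i=1+\|S_i\|$, so that $1\le\mu_i\le1+\sqrt N$. The controller has filter
states $\alpha_{2f},\dots,\alpha_{nf}$ and adaptive states
$\hat a_1,\dots,\hat a_n$, with $\hat a_i(0)\ge0$. Set $\alpha_{1f}=\xi_d$,
$p_0=0$ and
\[
 \zeta_i=\xi_i-\alpha_{if},\quad p_i=\varphi_i\zeta_i\quad(1\le i\le n),\qquad
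 y_i=\alpha_{if}-\alpha_{i-1}\quad(2\le i\le n).
\]
The virtual controls, the input, the adaptive laws and the filters are
\begin{align}
 \alpha_i&=-(1+\rho_i\mu_i^2\hat a_i)p_i
   +\frac{\dot\alpha_{if}-\psi_i-p_{i-1}-\chi_iK_i(\zeta_i)}{\varphi_i}
   &&(1\le i<n),\label{eq:alpha}\\
 u&=-\rho_n\mu_n^2\hat a_np_n
   -\frac{(\psi_n^2+\dot\alpha_{nf}^2+p_{n-1}^2)\zeta_n+K_n(\zeta_n)}{\varphi_n},
   \label{eq:u}\\
 \dot{\hat a}_i&=\rho_i\mu_i^2p_i^2-Q_i(\hat a_i)&&(1\le i\le n),\label{eq:a}\\
 \lambda_i\dot\alpha_{if}&=-\Phi(y_i)&&(2\le i\le n),\label{eq:filter}
\end{align}
where $\chi_1=1$ and $\chi_i=\varphi_i$ for $i\ge2$.

These formulas define, recursively in $i$, a continuous vector field on the
domain \eqref{eq:con}. We consider any maximal solution in this domain, defined
on $[0,t^*)$; uniqueness is not needed. The next two assumptions concern this
solution.

\begin{assumption}\label{as:F}
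There is a constant $M$ such that $|F_i|\le M$ on $[0,t^*)$ for $1\le i\le n$.
\end{assumption}

\begin{assumption}\label{as:inc}
There is a constant $L$ such that $|\alpha_i(t)-\alpha_i(s)|\le L$ for
$1\le i<n$ and all $s,t\in[0,t^*)$ with $|t-s|\le1$.
\end{assumption}

\begin{remark}\label{rem:hyp}
The proof in \cite{G} relies on both assumptions. It applies its
Assumption~2.8 along the solution, writing $F_i=W_i^\top S_i+\varepsilon_i$
with $W_i$ and $\varepsilon_i$ bounded. As $S_i$ is bounded, this is equivalent
to Assumption~\ref{as:F}. Further, the quantity $\Lambda$ in
\cite[Appendix~A]{G} is a constant plus $\sum_{i<n}\dot\alpha_i^2$, and
\cite[Appendix~B]{G} uses $\Lambda$ as the constant in a Lyapunov inequality.
That step needs a bound $|\dot\alpha_i|\le L$, which implies
Assumption~\ref{as:inc}. Our assumption also tolerates simple zeros of
$\zeta_i$, where the term $\zeta_i^{r_1}$ in \eqref{eq:alpha} has an infinite
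derivative.
\end{remark}

\begin{theorem}\label{thm}
Let the plant \eqref{eq:plant} with constraints \eqref{eq:con} satisfy
Assumption~\ref{as:basic}, and apply the controller
\eqref{eq:alpha}--\eqref{eq:filter}. For all $M,L\ge0$ and $T>0$ there is a
constant $R$, depending only on $M,L,T,n,\ug$ and the controller parameters,
with the following property. Every maximal solution that satisfies
Assumptions~\ref{as:F} and~\ref{as:inc} with these $M,L$ exists on
$[0,\infty)$, and:
\begin{enumerate}
\item[(1)] all $|\zeta_i|$, $|\hat a_i|$ and $|y_i|$ are at most $R$ for
 $t\ge T$, so this family of solutions is practically fixed-time stable;
\item[(2)] $|e(t)|\le|\zeta_1(t)|\le R$ for $t\ge T$;
\item[(3)] the constraints \eqref{eq:con} hold for all $t\ge0$.
\end{enumerate}
Conversely, every solution on $[0,\infty)$ that satisfies the bounds in (1)
for some $T,R$ satisfies Assumption~\ref{as:inc} for some $L$.
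\end{theorem}

\noindent\emph{Proof.} See Appendices~\ref{app:A} and~\ref{app:B}.

\medskip
The parameter errors of \cite{G} differ from $-\hat a_i$ by constants, so (1)
bounds them too.

\begin{remark}\label{rem:printed}
The printed theorem of \cite{G} has no counterpart of
Assumption~\ref{as:inc}. Its approximation assumption can be read in three
ways.

(a) \emph{On the whole domain.} For $n\ge2$ this contradicts the finite
constraint functions required by Assumption~2.9 of \cite{G}, because
$F_1=f_1-\xi_2\to-\infty$ as $x_2\to h_{22}$. For $n=1$,
Assumption~\ref{as:inc} is empty. On this reading the printed theorem, in the
sense of Definition~\ref{def:pft}, is therefore contained in
Theorem~\ref{thm}.

(b) \emph{On each compact subset of the domain.} The assumption then holds
automatically, and conclusion (3) is false by Example~\ref{ex:unsafe}.

(c) \emph{Along the solution.} This is Assumption~\ref{as:F}. Without a further
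hypothesis, conclusion (1) is false by Example~\ref{ex:inc}. By
Theorem~\ref{thm}, a solution then satisfies (1) exactly when it satisfies
Assumption~\ref{as:inc}.
\end{remark}

\section{Examples}\label{sec:ex}

Example~\ref{ex:ok} shows that the hypotheses can be met for every $n$. The
other three show the limits of the result. The gains are arbitrary throughout.
We use the fact that, by \eqref{eq:Vn} below, $\zeta_n$ and $\hat a_n$ are
bounded whenever $F_n$ is.

\begin{example}\label{ex:ok}
Let $f_i=-2x_i+x_{i+1}^3$ for $i<n$, let $f_n$ satisfy
Assumption~\ref{as:basic}, and take $h_{ij}\equiv1$ and $y_d=0.1\sin(t/2)$. For
$i<n$ we have $|x_i|\le\max\{|x_i(0)|,1/2\}<1$, so $\xi_i$ and $\varphi_i$ are
bounded, and $\psi_i=0$. If $\alpha_{if},\dot\alpha_{if},p_{i-1}$ are bounded
for some $i<n$, then so are, in turn, $\zeta_i$, $p_i$, $\hat a_i$, $\alpha_i$,
$\alpha_{i+1,f}$ and $\dot\alpha_{i+1,f}$. Induction from $\alpha_{1f}=\xi_d$
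gives Assumption~\ref{as:inc}. Since $F_n$ is bounded on the unit cube,
$\xi_n=\zeta_n+\alpha_{nf}$ is bounded as well, which gives
Assumption~\ref{as:F}. Both assumptions thus hold for all admissible initial
data, with constants depending on those data.
\end{example}

\begin{example}\label{ex:unsafe}
The plant simulated in \cite[Example~4.1]{G} has
$\dot x_1=x_1+x_2+x_2^2\ge x_1-1/4$ and $h_{12}=0.6-0.2\sin t\le0.8$. From the
admissible state $x(0)=(1/2,0)$, every input gives $x_1(t)\ge(1+\exp t)/4$,
which exceeds $0.9$ at $t=1$. No controller keeps this solution safe.
\end{example}

\begin{example}\label{ex:inc}
Take $\dot x_1=x_1x_2$, $\dot x_2=1+u$ and $x(0)=0$, with
$h_{11}=h_{12}=\exp(-t)$ and $h_{21}=h_{22}=1$. Let $b:\mathbb R\to[0,1]$ be
smooth and supported in $[0,1]$, with $b(1/2)=1$. Define
\[
 \theta(0)=1,\qquad \dot\theta(t)=\sum_{j\ge1}j\,b\big(2^j(t-j)\big),\qquad
 y_d=\exp(-t)\tanh(\theta\exp t).
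\]
Then $1\le\theta\le3$, the derivative $\dot\theta$ is unbounded, and
$\int_0^\infty\Phi(\dot\theta)\,dt\le\sum_j2^{-j}\Phi(j)<\infty$. The functions
$\dot\theta,\ddot\theta$ grow at most exponentially, while $\tanh'$ and
$\tanh''$ at $\theta\exp t$ are $O(\exp(-2\exp t))$. Hence
$y_d,\dot y_d,\ddot y_d$ are bounded, and Assumptions~2.9--2.13 of \cite{G}
hold.

Along the solution, $x_1=\xi_1=\psi_1=0$, $\varphi_1=1$ and
$\zeta_1=-\xi_d=-\theta$. So $\hat a_1$ is bounded by \eqref{eq:a}, and
$\alpha_1=\dot\theta+d$ with $d$ bounded. Wherever $|\alpha_{2f}|>\sup|d|$,
equation \eqref{eq:filter} gives
$\lambda_2\frac{d}{dt}|\alpha_{2f}|\le\Phi(\dot\theta)$, so $\alpha_{2f}$ is
bounded. Since $F_2=1$, the signals $\zeta_2$, $\hat a_2$ and
$F_1=-\xi_2=-\zeta_2-\alpha_{2f}$ are bounded too. The solution is therefore
global and satisfies Assumption~\ref{as:F}. However,
$y_2=\alpha_{2f}-d-\dot\theta$ is unbounded, so (1) fails, as does the
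boundedness of $y_2$ asserted in \cite[Appendix~B]{G}.
\end{example}

\begin{example}\label{ex:residual}
Take the plant of Example~\ref{ex:inc} with $h_{ij}\equiv1$, $y_d\equiv0$ and
zero initial data. Then $x_1,\hat a_1,\alpha_1,\alpha_{2f}$ vanish identically,
and $\zeta_2=\xi_2$ and $\hat a_2$ are bounded, so all hypotheses of
Theorem~\ref{thm} hold. If $\zeta_2\to0$, then $u\to0$ and $\dot x_2\to1$,
which contradicts $|x_2|<1$. Thus $R$ cannot be made arbitrarily small by
increasing $T$.
\end{example}

\section{Conclusions}\label{sec:concl}

Under bounded uncertain terms and bounded increments of the virtual controls,
the three conclusions of \cite{G} follow from a sum of squares and one scalar
lemma. As in the original proof, these bounds concern closed-loop solutions and
must be verified separately. The time $T$ is independent of the initial data,
while the radius $R$ may depend on them through $M$ and $L$.
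Example~\ref{ex:inc} uses a constraint interval whose width tends to zero. We
have not decided whether the increment bound follows from
Assumption~\ref{as:F} when the widths, and the distance from the reference to
the boundary, are bounded below.

\section*{Appendix}
\appendix

\section{Closed-loop estimates under the controller $u$}\label{app:A}

Put $\beta=(1+r_2)/2>1$ and $\kappa=\ug\min_i\min\{k_{i2},\sigma_{i2}\}$, and
define
\[
 V_i=\tfrac12\big(\zeta_i^2+\hat a_i^2\big)\quad(i<n),\qquad
 V_n=\tfrac12\big(\zeta_n^2+\ug(\hat a_n-1)^2\big).
\]
We use two elementary facts: $bs-cs^2\le b^2/(4c)$ for $c>0$, and
$\big(\frac{s^2+v^2}2\big)^\beta\le|s|^{1+r_2}+|v|^{1+r_2}$, which holds
because a mean is at most the maximum.

\medskip\noindent
\textbf{Step $i$ ($1\le i<n$).} Substituting
$\xi_{i+1}=\zeta_{i+1}+y_{i+1}+\alpha_i$ and \eqref{eq:alpha} into
\eqref{eq:xidot} gives
\[
 \dot\zeta_i=\varphi_i\big[F_i+y_{i+1}+\zeta_{i+1}
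   -(1+\rho_i\mu_i^2\hat a_i)p_i\big]-p_{i-1}-\chi_iK_i(\zeta_i).
\]
By \eqref{eq:a}, the terms $\pm\rho_i\mu_i^2\hat a_ip_i^2$ cancel in
$\dot V_i$. Since $\chi_i\ge1$,
\begin{align}
 \dot V_i&=\big[(F_i+y_{i+1})p_i-p_i^2\big]+p_i\zeta_{i+1}-p_{i-1}\zeta_i
   -\chi_i\zeta_iK_i(\zeta_i)-\hat a_iQ_i(\hat a_i)\notag\\
 &\le\tfrac14(M+|y_{i+1}|)^2+p_i\zeta_{i+1}-p_{i-1}\zeta_i-\kappa V_i^\beta.
 \label{eq:Vi}
\end{align}

\noindent
\textbf{Step $n$.} We have $\hat a_n\ge0$, because the right side of
\eqref{eq:a} is positive at negative values of $\hat a_n$. Hence $p_nu\le0$ by
\eqref{eq:u}, and so $gp_nu\le\ug p_nu$. After this replacement, the adaptive
terms in $\dot V_n$ add up to $-\ug\rho_n\mu_n^2p_n^2\le-\ug\rho_np_n^2$. Thus
\begin{align*}
 \dot V_n\le{}&\big[F_np_n-\ug\rho_np_n^2\big]
   +\big[\psi_n\zeta_n-\ug(\psi_n\zeta_n)^2\big]
   +\big[-\dot\alpha_{nf}\zeta_n-\ug(\dot\alpha_{nf}\zeta_n)^2\big]\\
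 &-\ug(p_{n-1}\zeta_n)^2-\ug\zeta_nK_n(\zeta_n)-\ug(\hat a_n-1)Q_n(\hat a_n).
\end{align*}
For $a\ge0$ we have
$(a-1)Q_n(a)\ge\sigma_{n2}|a-1|^{1+r_2}-\sigma_{n1}-2\sigma_{n2}$. Indeed,
$Q_n(a)\ge\sigma_{n2}(a-1)^{r_2}$ if $a\ge1$, and
$Q_n(a)\le\sigma_{n1}+\sigma_{n2}$ if $a\le1$. Bounding each bracket by its
maximum, we obtain
\begin{equation}\label{eq:Vn}
 \dot V_n\le\Delta-\ug(p_{n-1}\zeta_n)^2-\kappa V_n^\beta,\qquad
 \Delta=\frac{M^2}{4\ug\rho_n}+\frac1{2\ug}+\sigma_{n1}+2\sigma_{n2}.
\end{equation}
Of Assumptions~\ref{as:F} and~\ref{as:inc}, this step uses only $|F_n|\le M$.

\section{Proof of Theorem~\ref{thm}}\label{app:B}

Fix $\tau\in(0,1]$ with $2\tau<t^*$.

\medskip\noindent
\textbf{Filter errors.} Fix $t\in[\tau,t^*)$, an index $i\ge2$ and a sign. For
$s\in[t-\tau,t]$ put $w(s)=\pm\big(\alpha_{if}(s)-\alpha_{i-1}(t)\big)$.
Assumption~\ref{as:inc} gives $\pm y_i(s)\ge w(s)-L$. Wherever $w>L$, we
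therefore have $\lambda_i\dot w=-\Phi(\pm y_i)\le-(w-L)^{r_2}$. Since
$w(t)=\pm y_i(t)$, Lemma~\ref{lem} yields
\begin{equation}\label{eq:Y}
 |y_i(t)|\le Y_i:=L+\Big(\frac{\lambda_i}{(r_2-1)\tau}\Big)^{1/(r_2-1)},
 \qquad \tau\le t<t^*.
\end{equation}

\noindent
\textbf{Tracking errors and adaptive states.} Let $V=\sum_iV_i$, and add
\eqref{eq:Vi} for $i<n$ to \eqref{eq:Vn}. The cross terms telescope, leaving
$p_{n-1}\zeta_n-\ug(p_{n-1}\zeta_n)^2\le1/(4\ug)$. Also
$\sum_iV_i^\beta\ge\max_iV_i^\beta\ge(V/n)^\beta$. Hence, on $[\tau,t^*)$,
\[
 \dot V\le D-cV^\beta,\qquad c=\kappa n^{-\beta},\qquad
 D=\Delta+\frac1{4\ug}+\frac14\sum_{i=2}^n(M+Y_i)^2.
\]
With $B=(D/c)^{1/\beta}$, this gives
$\dot V\le-c(V^\beta-B^\beta)\le-c(V-B)^\beta$ wherever $V>B$. By
Lemma~\ref{lem} again,
\begin{equation}\label{eq:V}
 V(t)\le B+\big(c(\beta-1)\tau\big)^{-1/(\beta-1)},\qquad 2\tau\le t<t^*.
\end{equation}

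\noindent
\textbf{Conclusions (1)--(3).} Suppose that $t^*<\infty$. By \eqref{eq:Y} and
\eqref{eq:V}, all $y_i,\zeta_i,\hat a_i$ are bounded on $[2\tau,t^*)$. So are
$\xi_d$, by continuity, and all $\alpha_i$, by Assumption~\ref{as:inc}. Hence
$\alpha_{1f}=\xi_d$, the filter states $\alpha_{if}=y_i+\alpha_{i-1}$ and all
$\xi_i=\zeta_i+\alpha_{if}$ are bounded. By \eqref{eq:xi}, the graph of the
solution stays in a compact subset of the domain. The solution then extends
beyond $t^*$, a contradiction. Thus $t^*=\infty$, which proves (3). Taking
$\tau=\min\{1,T/2\}$ in \eqref{eq:Y} and \eqref{eq:V} proves (1), and
\eqref{eq:e} gives (2).

\medskip\noindent
\textbf{Converse.} If the bounds in (1) hold, then by continuity all $|y_i|$
are bounded on $[0,\infty)$, say by $Y$. Since
$\alpha_{i-1}=\alpha_{if}-y_i$ and
$|\dot\alpha_{if}|\le\Phi(Y)/\lambda_i$, Assumption~\ref{as:inc} holds with
$L=2Y+\Phi(Y)/\min_i\lambda_i$. \qed

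\end{document}
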